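# LADDER: Bounded Regret in Contextual Dueling Bandits for Almost Every User

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the recommendation setting of Barsky and Crammer, a learner shows two of $K$ items with unit-norm features in $\mathbb R^D$, observes a noisy comparison, and is credited with the better item. Its worst-case regret over $T$ rounds grows as $\sqrt T$. We give an algorithm whose total regret over an *infinite* horizon is finite for almost every preference vector. This holds on every adversarial item sequence, fixed in advance, in which the items of each round are at least $\kappa$ apart. No reward gap or context distribution is assumed. Averaged over the unit ball, the total regret is $\tilde O(D^{3/2}\min\{K,1/\kappa\}/\kappa)$, which we prove optimal up to logarithms of $DK/\kappa$. If only the first item is credited, or if feature norms are merely bounded by one, there are sequences on which every algorithm has infinite regret for almost every user. The finiteness result extends to Bradley–Terry feedback.

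## 1 Introduction

A music service has room for two suggestions on its front page. Each day a new shortlist of albums arrives, the service displays two, and the listener plays one. The service has done its job if the best album is one of the two. Must it keep paying for mistakes forever?

Barsky and Crammer [1] formalized this problem with adversarial item sets and proved a regret bound of order $\sqrt T\log T$ for linear rewards. Their proof never uses the reward of the second item. In the worst case little is lost by this, since an $\Omega(\sqrt T)$ lower bound holds even when the better item is credited [2]. We ask a different question: *once the item sequence is fixed, however hostile it is, for how many users must the regret keep growing?* We show that these users form a set of measure zero, and we determine the optimal total regret of an average user up to logarithmic factors.

The intuition is geometric. Suppose rewards are known to accuracy $\epsilon\approx t^{-1/2}$ on round $t$. A single recommendation is wrong only if two items are within $\epsilon$ of the top. This affects a fraction $\epsilon$ of the users, so the average loss is $\epsilon^2\approx1/t$, which is not summable. A pair is wrong only if *three* items are within $\epsilon$ of the top. Three points on a sphere are never collinear, so this affects a fraction $\epsilon^2$ of the users. The average loss $t^{-3/2}$ is summable.

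Two obstacles stand between this calculation and a theorem. With adversarial items, the rounds on which a learner is uncertain generally depend on the user, and may be exactly that user's near-ties. Also, exploration occupies the second slot. Halving $\epsilon$ takes about $\epsilon^{-2}$ exploring rounds with average cost $\epsilon^2$ each, which brings back a $\log T$ term. Our algorithm, LADDER, handles the first obstacle with an exploration schedule computed from the items alone. It handles the second by settling two-way ties before it gives up the second slot.

## 2 Problem Setting

Fix $D\ge2$, $K\ge3$ and $\kappa\in(0,1]$. On round $t$ the learner receives between $3$ and $K$ items with features $x_{t,m}\in\mathbb R^D$. The infinite item sequence is fixed in advance and revealed one round at a time. We call it *$\kappa$-separated* if
$$\|x_{t,m}\|=1\quad\text{and}\quad\|x_{t,m}-x_{t,n}\|\ge\kappa\qquad\text{for all }t\text{ and }m\ne n .$$
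The unit norm is assumed in [1], and the separation is our addition. It concerns only the visible features, and allows rewards to be arbitrarily close. We write $z_t(m,n)=\frac12(x_{t,m}-x_{t,n})$.

The rewards $r(t,m)\in[-1,1]$ are also fixed in advance. The learner shows items $m_t,n_t$ and observes $y_t\in\{\pm1\}$ with conditional mean $\frac12(r(t,m_t)-r(t,n_t))$. Its regret is
$$R_T=\sum_{t\le T}r_t,\qquad r_t=\max_m r(t,m)-\max\{r(t,m_t),r(t,n_t)\}.$$

A *user* is a vector $u$ in the unit ball $\mathbb B$, and $\mu$ is the uniform probability measure on $\mathbb B$. We write $R_T(u)$ for the expected regret when $r(t,m)=u^\top x_{t,m}$, and allow $T=\infty$. The *first-item regret* $R^{(1)}_T(u)$ is defined in the same way, crediting only $m_t$. For general rewards we use the approximation error of [1],
$$q_t=\max_m|r(t,m)-u^\top x_{t,m}|,\qquad Q_T=\sum_{t\le T}q_t .$$
Throughout, $C$ and $c$ are positive absolute constants that may change between occurrences.

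## 3 Related Work

Crediting the better item is known as *weak regret* [3]. For a fixed set of arms, Chen and Frazier obtained weak regret bounded in $T$ [4], also for arms with features [5]. Sharper bounds followed [6, 7]. These bounds grow at least as the inverse of the gap between the two best arms, a quantity with infinite mean under $\mu$.

For changing item sets, the minimax regret is $\tilde\Theta(\sqrt{DT})$ [8, 2]. The lower bound of Bengs, Saha and Hüllermeier [2] holds for weak regret, and recent work continues to bound weak regret through the average regret of the two items [9]. Our work is closest to [1, 2] and differs in three ways. First, we fix the items and consider all users at once. Second, our bound does not depend on the horizon. Third, weak and average regret separate: one is bounded while the other is not. Regret bounds that are linear in the amount of corrupted feedback are known [10], and we make no optimality claim for our $Q_T$ term.

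Averaging a gap-dependent bound over a prior goes back to Lai [11], who found the Bayes regret of multi-armed bandits to be of order $\log^2T$. Atsidakou et al. [12] gave finite-time and linear versions. With stochastic contexts, the usual margin condition gives regret $\Theta(\log T)$ [13]. Bounded regret is possible when context diversity is combined with a stronger margin or a gap [14, 15]. Smoothed analyses randomize the contexts on every round [16], whereas we randomize only the user. We know of no earlier horizon-free bound for noisy feedback and adversarial contexts without a gap assumption.

Several of our tools are borrowed. Levels that make a design independent of its noise are due to Auer [17], and determinant doubling is standard [18]. Placing a vector in the first layer that does not yet explain it resembles the forest decomposition of Nagamochi and Ibaraki [19]. Cancellation of a common opponent under a linear link appears in [20], and rebuilding estimates in each epoch limits the effect of corruption in [21]. Our bound on two-way ties is a "winner gap" estimate in the spirit of [22]. Section 7 uses the least-squares argument of [23].

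## 4 Layered Design with Duels and an Exploration Referee

A *layer of level $k$* is a ridge regression problem $(A,v)$, initially $(2^{-k}I,0)$. Inserting a labeled vector $(z,Y)$ adds $zz^\top$ to $A$ and $Yz$ to $v$. The *model* of the layer is $A^{-1}v$. The layer *covers* $z$ if $z^\top A^{-1}z\le1$.

Let $k_0=\lceil12\log_2(DK/\kappa)\rceil$, so that $k_0\ge32$, and put
$$(p_k,M_k)=\begin{cases}(1,\ 0)&k\le k_0,\\[2pt] \big(1/(Dk^5),\ \lfloor 2^k/(6Dk)\rfloor\big)&k>k_0.\end{cases}$$
For each $k\ge1$ the algorithm keeps $2^k$ *main layers* and $M_k$ *referee layers* of level $k$. All main layers are arranged in one list, in increasing order of level. At the start, each main layer of level $k$ is *marked* independently with probability $p_k$. A main layer may later be declared *spoiled*. It is *usable* while it is marked and not spoiled. Ties below are broken by index.

**Algorithm 1: LADDER.** For $t=1,2,\dots$:

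1. Let $\Lambda_t$ be the first main layer that fails to cover some $z_t(i,j)$. Let $(i_t,j_t)$ be the first such pair. The level $k$ of $\Lambda_t$ is the *level of round $t$*.
2. Let $w_t$ be the average of the models of the usable layers of level $k-1$, or $0$ if there are none. Let $a_t,b_t$ be the items with the highest and second highest score $w_t^\top x_{t,m}$.
3. Set $Y=0$ and carry out the first case that applies.
   - **Duel.** Some referee layer of level $k$ fails to cover $z_t(a_t,b_t)$. Show $(a_t,b_t)$, insert $(z_t(a_t,b_t),y_t)$ into the first such layer, and declare $\Lambda_t$ spoiled.
   - **Exploit.** $\Lambda_t$ is not marked. Show $(a_t,b_t)$.
   - **Probe.** If $k\le k_0$, let $c_t=a_t$. Otherwise let $w_t'$ be the average of the models of the referee layers of level $k$, and let $c_t$ be the better of $a_t,b_t$ under $w'_t$. Draw a uniform sign $\sigma_t$. Show $(c_t,j_t)$ if $\sigma_t=1$ and $(c_t,i_t)$ otherwise. Set $Y=2\sigma_ty_t$.
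4. Insert $(z_t(i_t,j_t),Y)$ into $\Lambda_t$.

If a probe would compare $c_t$ with itself, we show $c_t$ with any other item and use a fair coin in place of $y_t$. Given the past, the label of a probe takes values $\pm2$ and has mean
$$\tfrac12\big(r(t,c_t)-r(t,j_t)\big)-\tfrac12\big(r(t,c_t)-r(t,i_t)\big)=\tfrac12\big(r(t,i_t)-r(t,j_t)\big).\tag{1}$$
Its distribution therefore does not depend on $c_t$.

Step 4 changes the matrix of $\Lambda_t$ in the same way in all three cases. Hence **the layer $\Lambda_t$, the pair $(i_t,j_t)$ and the level of each round depend only on the items.** This is what will let us average over users round by round.

**Time and Space:** An empty layer of level $k\ge k_0$ covers no $z_t(i,j)$ with $i\ne j$, because $2^k\kappa^2/4>1$. So $\Lambda_t$ exists. Moreover, a round has level $k>k_0$ only if all $2^{k-1}$ main layers of level $k-1$ are nonempty. The first $T$ rounds thus have level at most
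$$k_T=\max\{k_0,\,1+\log_2T\},$$
and round $t$ needs time and space polynomial in $t,D,K$ and $1/\kappa$.

## 5 Regret Analysis for LADDER

We first bound the fraction of users for whom a given round has a two-way or a three-way near-tie (Lemma 6). We then bound the size and error of a layer (Lemma 7), and deduce that $w_t$ is accurate and that the referee is more accurate by a factor $k^2$ (Lemma 8). Above level $k_0$, duels and exploiting rounds lose only at three-way ties. Probes also lose at two-way ties, but only at those too close for the referee. The lemmas are in App. A.1 and the theorem is proved in App. A.2.

**Theorem 1.** *For every $\kappa$-separated item sequence there is a function $F:\mathbb B\to[0,\infty]$ with*
$$\int F\,d\mu\le C\,D^{3/2}\,\frac{\min\{K,1/\kappa\}}{\kappa}\,\ln^{7/2}\frac{DK}{\kappa}$$
*such that, for all rewards, all $u\in\mathbb B$ and all $T$, LADDER satisfies*
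$$\mathbb E R_T\le\min\big\{F(u),\ CD\sqrt T\,L_T^4\big\}+CDL_TQ_T,\qquad L_T=\ln(DKT/\kappa).$$
*In particular $R_\infty(u)\le F(u)$, which is finite for almost every $u$.*

The algorithm needs neither $T$ nor $Q_T$. Exceptional users keep a $\tilde O(D\sqrt T)$ guarantee, and the term $\sqrt{TQ_T\log T}$ of [1] does not appear.

## 6 Lower Bounds

The following bounds hold even for algorithms that know the entire item sequence. They are proved in App. A.3. The first shows that the average in Theorem 1 is optimal in $D$, $K$ and $\kappa$, up to the logarithmic factor.

**Theorem 2.** *For all $D\ge4$, $K\ge3$ and $\kappa\le1/8$, there is a $\kappa$-separated sequence on which every algorithm satisfies*
$$\int R_\infty\,d\mu\ge c\,D^{3/2}\,\frac{\min\{K,1/\kappa\}}{\kappa}.$$

The second shows that credit for the second item is necessary. It also applies to the average regret of the two items, which is at least $R^{(1)}_T/2$.

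**Theorem 3.** *(a) On every $\kappa$-separated sequence, every algorithm satisfies $\int R^{(1)}_T\,d\mu\ge c_{D,\kappa}\ln T$, where $c_{D,\kappa}>0$ depends only on $D$ and $\kappa$.*

*(b) There is a $\frac12$-separated sequence with $K=3$ on which every algorithm has $R_\infty^{(1)}(u)=\infty$ for almost every $u$.*

The third shows that the unit-norm assumption of [1] cannot be relaxed to a norm bound.

**Theorem 4.** *There is a sequence of triples of items in $\mathbb B$, with pairwise distances at least $\frac12$ in each triple, on which every algorithm has $R_\infty(u)=\infty$ for almost every $u$.*

Append the coordinate $\sqrt{1-\|x\|^2}$ to each item $x$ of Theorem 4. The result is a $\frac12$-separated sequence in $\mathbb R^{D+1}$ on which almost every user with last coordinate zero has infinite regret. So "almost every" in Theorem 1 cannot be replaced by "every".

## 7 Other Feedback Models

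Suppose now that rewards are linear and $y_t$ has mean $\Psi(u^\top z_t(m_t,n_t))$. Here $\Psi:[-1,1]\to[-1,1]$ is a known odd function whose difference quotients lie in $[\alpha,1/\alpha]$ for some $\alpha>0$. The Bradley–Terry model is $\Psi=\tanh$.

Identity (1) is no longer available, so we change the estimator. Write $\zeta_s=z_s(m_s,n_s)$, with $\zeta_s=0$ for a simulated self-comparison. Let $\hat w_{t,k}$ minimize $\sum_s(y_s-\Psi(w^\top\zeta_s))^2$ over $w\in\mathbb B$, where $s$ ranges over the rounds of level $k$ before $t$. Take $\hat w_{t,k}=0$ if there are none. Run Algorithm 1 with $w_t=\hat w_{t,k-1}$ and $w_t'=\hat w_{t,k}$. App. A.4 proves the following.

**Theorem 5.** *On every $\kappa$-separated sequence this variant satisfies*
$$\int R_\infty\,d\mu\le C_\alpha\,D^{5/2}\,\frac{\min\{K,1/\kappa\}}{\kappa}\,\ln^{7/2}\frac{DK}{\kappa},$$
*where $C_\alpha$ depends only on $\alpha$.*

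## 8 Conclusions and Future Work

Crediting the better of two items does not change the minimax rate. For almost every user, however, it can turn infinite total regret into finite total regret. We determined the optimal average of this total up to logarithmic factors.

LADDER was designed for its analysis. Its constants are large, and its referee starts work only after $(DK/\kappa)^{12}$ rounds. We leave open whether a simple confidence-bound rule achieves the same guarantee, and whether the extra factor $D$ in Theorem 5 can be removed.

## A Supplementary Material

### A.1 Lemmas

Sort the values $u^\top x_{t,m}$ in decreasing order. Let $g_t(u)$ be the first minus the second, and $h_t(u)$ the first minus the third. Put
$$\Gamma=\sqrt{D\ln K}\;\frac{\min\{K,1/\kappa\}}{\kappa}.$$

**Lemma 6.** *For every $t$ and $\delta>0$,*
$$\mu(g_t\le\delta)\le C\Gamma\delta,\qquad \mu(h_t\le\delta)\le CDK^3\kappa^{-3}\delta^2 .$$

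*Proof.* Drop the index $t$. Let $G$ be the first $D$ coordinates of a standard Gaussian vector in $\mathbb R^{D+2}$, and let $\rho$ be the norm of the full vector. Then $G/\rho$ has law $\mu$ and is independent of $\rho$. Markov's inequality gives $\Pr(\rho\le2\sqrt D)\ge\frac12$. By homogeneity,
$$\mu(g\le\delta)\le2\Pr\big(g(G)\le2\sqrt D\,\delta\big),$$
and likewise for $h$. So it suffices to prove the three Gaussian bounds below. Let $a(v)$ denote the best item under $v$, which is unique for almost every $v$.

*(i) $\Pr(g(G)\le\delta)\le2K\delta/\kappa$.* Let $G'$ be an independent copy of $G$, and let $G_\phi=G\cos\phi+G'\sin\phi$. Almost surely, each item is best on an arc of angles $\phi$, and ties occur at finitely many angles. So the best item changes at most $K$ times around the circle. The law of $(G_\psi,G_{\psi+\phi})$ does not depend on $\psi$, and averaging over $\psi$ gives
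$$\Pr\big(a(G)\ne a(G_\phi)\big)\le K\phi/(2\pi).$$
Take $\phi=\arctan(\delta/\kappa)$. Condition on a value of $G$ with $g(G)\le\delta$ and top two items $a,b$. Then $b$ beats $a$ under $G_\phi$ whenever $G'^\top(x_b-x_a)>\|x_b-x_a\|$, an event of probability greater than $0.15$. The bound follows.

*(ii) $\Pr(g(G)\le\delta)\le4\sqrt{\ln K}\,\delta/\kappa^2$.* Let $s=2\delta/\kappa^2$. We may assume $s\le1$. Since the items have unit norm,
$$x_a^\top(x_a-x_m)=\tfrac12\|x_a-x_m\|^2\ge\kappa^2/2\qquad(m\ne a).\tag{2}$$
Thus the map $v\mapsto v+sx_{a(v)}$ preserves the best item, and its image lies in $\{g>\delta\}$. It is injective and is a translation on each of finitely many pieces. Changing variables,
$$\Pr(g(G)>\delta)\ge\mathbb E\exp\big(-s\max_mG^\top x_m-s^2/2\big)\ge1-s\sqrt{2\ln K}-s^2/2\ge1-2s\sqrt{\ln K}.$$

*(iii) $\Pr(h(G)\le\delta)\le K^3\delta^2/\kappa^3$.* If $h(G)\le\delta$, there are three distinct items $a,m,n$ with
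$$\big(G^\top(x_a-x_m),\,G^\top(x_a-x_n)\big)\in[0,\delta]^2 .$$
Any three items lie on a circle of radius at most one. The area $S$ of their triangle is the product of its sides divided by four times that radius, so $S\ge\kappa^3/4$. The displayed Gaussian pair has covariance determinant $4S^2$, and hence density at most $1/(\pi\kappa^3)$. Sum over triples. ∎

**Lemma 7.** *(a) A layer of level $k$ receives at most $3Dk$ vectors.*

*(b) Consider $m\ge1$ layers of level $k$ that contain fixed vectors $z_s$ and all cover $z$. Suppose their labels $Y_s\in[-2,2]$ are independent and $|\mathbb EY_s-u^\top z_s|\le q_s$. Let $\bar w$ be the average of their models. For every $\ell>0$, with probability at least $1-2e^{-\ell}$,*
$$|(\bar w-u)^\top z|\le2^{-k/2}+\sqrt{8\ell/m}+\frac1m\sum_sq_s .$$

*Proof.* (a) Only uncovered vectors are inserted, so each insertion at least doubles $\det A$. After $n$ insertions, $\det A\le(\operatorname{tr}A/D)^D\le(2^{-k}+n/D)^D$. Hence $x=n/D$ satisfies $2^x-1-2^kx\le0$. The left side is convex in $x$, zero at $0$ and positive at $3k$. So $x<3k$.

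(b) For one layer put $\tilde z=A^{-1}z$ and $\gamma_s=\tilde z^\top z_s$. Then
$$2^{-k}\|\tilde z\|^2+\sum_s\gamma_s^2=z^\top A^{-1}z\le1,\qquad (A^{-1}v-u)^\top z=\sum_s\gamma_s(Y_s-u^\top z_s)-2^{-k}u^\top\tilde z .$$
The last term has absolute value at most $2^{-k/2}$. After averaging over the layers, the coefficients of the labels have absolute value at most $1/m$ and sum of squares at most $1/m$. Apply Hoeffding's inequality. ∎

By part (a), the number of rounds of level $k$, over the whole infinite sequence, is at most
$$N_k=3Dk2^k .$$
The number of duels of level $k$ is at most $3DkM_k\le2^{k-1}$. So at most half of the main layers of any level are ever spoiled.

Define
$$\ell_k=2k+\ln(DK^2),\qquad\epsilon_k=40\sqrt{\frac{\ell_k}{p_k2^k}},\qquad\theta_k=\frac{\epsilon_k}{k^2},$$
and note that $\ell_k\le3\max\{k,k_0\}$. Fix $u$, the rewards and $T$. Let $Q^{(k)}$ be the sum of $q_s$ over the rounds $s\le T$ of level $k$, with $Q^{(0)}=0$. The errors of the two estimates are
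$$\Delta_t=\max_{m,n}|(w_t-u)^\top(x_{t,m}-x_{t,n})|,\qquad\Delta_t'=|(w'_t-u)^\top(x_{t,a_t}-x_{t,b_t})| .$$

**Lemma 8.** *There are events $\mathcal B_t$ with $\sum_{t\le T}\Pr(\mathcal B_t)\le C$ and random variables $\beta_t\ge0$ with the following properties. If round $t\le T$ has level $k$, then $\mathbb E\beta_t\le16\cdot2^{-k}Q^{(k-1)}$, and outside $\mathcal B_t$:*

- *$\Delta_t\le\epsilon_k/2+\beta_t$;*
- *if $k>k_0$ and round $t$ is a probe, then $\Delta'_t\le\theta_k/2+24Dk2^{-k}Q^{(k)}$.*

*Proof.* **Independence.** We generate the state of the algorithm from mutually independent variables: the marks, a label $Y_t\in\{\pm2\}$ for each round with mean (1), and a uniform $U_t\in[0,1]$ for each round. A probe uses $Y_t$ as its label. A duel obtains $y_t$ by comparing $U_t$ with the probability that $a_t$ beats $b_t$. By (1), this gives the correct joint law for the layers and for all the items $a_t,b_t,c_t$.

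Let $\mathcal G_k$ be generated by the marks and the variables $Y_t$ of levels at most $k$, with $\mathcal G_0$ trivial. We claim that $w_t$ is $\mathcal G_{k-1}$-measurable for every round $t$ of level $k$. This is clear for $k=1$.

Suppose it holds for $k$. Then the pairs $(a_t,b_t)$ of level $k$ are $\mathcal G_{k-1}$-measurable. The duel test uses only these pairs and the referee matrices. So the duel rounds, the referee matrices and the spoiling times of level $k$ are also $\mathcal G_{k-1}$-measurable. Every round inserted into a layer that is still usable was a probe. The estimates used at level $k+1$ are therefore $\mathcal G_k$-measurable, which proves the claim.

**The main estimate.** If $k=1$, then $\Delta_t\le2\le\epsilon_1/2$ and we take $\beta_t=0$. Let $k\ge2$. Given $\mathcal G_{k-2}$, the main layers of level $k-1$ that are unspoiled at time $t$ form a fixed set of size at least $2^{k-2}$, and their marks are independent. So at least $p_{k-1}2^{k-3}$ of them are usable. This is certain if $k-1\le k_0$. Otherwise, by the Chernoff bound, it fails with probability at most $\exp(-p_{k-1}2^{k-5})$.

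Condition also on these marks. The usable layers are now fixed and their labels are still independent. They all precede $\Lambda_t$, so they cover every $z_t(m,n)$. Apply Lemma 7(b) with $\ell=\ell_k$ to each unordered pair. Since $p_{k-1}\ge p_k$,
$$\Delta_t\le2\cdot2^{-(k-1)/2}+16\sqrt{\frac{\ell_k}{p_k2^k}}+\beta_t\le\frac{\epsilon_k}2+\beta_t,\qquad \beta_t=\frac{16}{p_{k-1}2^k}\sum_sq_s\mathbf 1\{\Lambda_s\text{ is marked}\},$$
where $s$ ranges over the rounds of level $k-1$ before $t$. Each indicator has mean $p_{k-1}$, which gives the bound on $\mathbb E\beta_t$.

**The referee.** Let $k>k_0$. Then $D\le2^{k/12}$ and $k\ge33$, so $M_k\ge2^k/(12Dk)$. Condition on $\mathcal G_{k-1}$. The referee vectors of level $k$ are fixed and their labels are independent. If round $t$ is not a duel, all $M_k$ referee layers cover $z_t(a_t,b_t)$. Lemma 7(b) then gives
$$\Delta_t'\le2\cdot2^{-k/2}+2\sqrt{96Dk\ell_k2^{-k}}+24Dk2^{-k}Q^{(k)} .$$
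The first two terms sum to at most $20\sqrt{Dk\ell_k2^{-k}}=\theta_k/2$.

**Failure probabilities.** Let $\mathcal B_t$ be the union of the failure events above. The applications of Lemma 7(b) in one round fail with total probability at most $K^2e^{-\ell_k}=e^{-2k}/D$. There are at most $N_k$ rounds of level $k$, and $D\le2^{k/12}$ for $k>k_0$. Hence
$$\sum_t\Pr(\mathcal B_t)\le\sum_{k\ge1}3k2^ke^{-2k}+\sum_{k\ge1}3k2^{13k/12}\exp\big(-2^{11k/12-5}k^{-5}\big)\le C.\qquad∎$$

### A.2 Proof of Theorem 1

**One round.** Define the *loss* of item $m$ as $\max_nu^\top x_{t,n}-u^\top x_{t,m}$. The regret $r_t$ is at most $2q_t$ plus the loss of either shown item. Let round $t$ have level $k$.

If $k\le k_0$, the item $a_t$ is shown. Its loss is at most $\Delta_t$, and is at least $g_t$ when it is positive. So its loss is at most $\Delta_t\mathbf 1\{g_t\le\Delta_t\}$.

If $k>k_0$, there are two cases.

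- Neither $a_t$ nor $b_t$ is a best item under $u$. Both score at least as high as a best item under $w_t$. So both have loss at most $\Delta_t$, and $h_t\le\Delta_t$. At least one of them is shown.
- One of $a_t,b_t$ is a best item. It is shown unless the round is a probe and $c_t$ is the other one. In that event the loss of $c_t$ lies between $g_t$ and $\Delta_t'$.

Thus for $k>k_0$ some shown item has loss at most
$$\Delta_t\mathbf 1\{h_t\le\Delta_t\}+\mathbf 1\{\text{round }t\text{ is a probe}\}\,\Delta_t'\mathbf 1\{g_t\le\Delta_t'\}.$$

If $\Delta\le\epsilon/2+\beta$, then $\Delta\mathbf 1\{g\le\Delta\}\le\epsilon\mathbf 1\{g\le\epsilon\}+2\beta$. To see this, treat $\beta\le\epsilon/2$ and $\beta>\epsilon/2$ separately. Also, a probe requires the fixed layer $\Lambda_t$ to be marked, which has probability $p_k$. Lemma 8 therefore yields
$$\mathbb Er_t\le f_t(u)+2q_t+2\Pr(\mathcal B_t)+48\cdot2^{-k}\big(Q^{(k-1)}+Q^{(k)}\big),$$
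where
$$f_t(u)=\begin{cases}\epsilon_k\mathbf 1\{g_t(u)\le\epsilon_k\}&k\le k_0,\\ \epsilon_k\mathbf 1\{h_t(u)\le\epsilon_k\}+p_k\theta_k\mathbf 1\{g_t(u)\le\theta_k\}&k>k_0.\end{cases}$$
Summing over at most $N_k$ rounds of each level $k\le k_T$ gives
$$\mathbb ER_T\le C_0+\sum_{t\le T}f_t(u)+CDk_TQ_T,\tag{3}$$
where $C_0$ is an absolute constant and $k_T\le CL_T$. Define $F=C_0+\sum_{t\ge1}f_t$. This function is determined by the item sequence.

**The average user.** The level of a round does not depend on $u$, so we may integrate each $f_t$ using Lemma 6. For every $k$,
$$N_kp_k\epsilon_k^2=4800\,Dk\ell_k.\tag{4}$$
A level $k\le k_0$ contributes at most
$$C\Gamma N_k\epsilon_k^2\le CD\Gamma k_0^2.\tag{5}$$
For $k>k_0$, the two-way ties contribute at most
$$C\Gamma N_kp_k\theta_k^2\le CD\Gamma k^{-2}.\tag{6}$$
For $k>k_0$ we also have $\epsilon_k^2\le CDk^62^{-k}$ and $DK/\kappa\le2^{k/12}$. So the three-way ties contribute at most
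$$CDK^3\kappa^{-3}N_k\epsilon_k^3\le CD^{7/2}K^3\kappa^{-3}k^{10}2^{-k/2}\le Ck^{10}2^{-k/6}.\tag{7}$$
Summing (5)–(7) over the levels gives $\int F\,d\mu\le CD\Gamma k_0^3$, which implies the stated bound.

**Every user.** We have $f_t\le2\epsilon_k$. By (4), $N_k\epsilon_k^2\le CD^2k_T^7$ for $k\le k_T$. The Cauchy–Schwarz inequality gives
$$\sum_{t\le T}f_t(u)\le2\Big(T\sum_{k\le k_T}N_k\epsilon_k^2\Big)^{1/2}\le CD\sqrt T\,k_T^4 .$$
Together with (3), this completes the proof. ∎

### A.3 Proofs of the Lower Bounds

Fix an algorithm and an item sequence in $\mathbb B$. Say that $u$ is *close to $u^0$ at time $t$* if there are numbers $d_s\ge0$ with $\sum_{s<t}d_s^2\le1/24$ such that, for all $s<t$ and all $m,n$,
$$|(u-u^0)^\top z_s(m,n)|\le d_s,\qquad\text{and}\qquad|(u^0)^\top z_s(m,n)|\le\tfrac12\ \text{ if }d_s>0 .$$

**Lemma 9.** *Suppose three users are close to the same $u^0$ at time $t$. Suppose the items of round $t$ are split into three classes, and the $i$th user has regret at least $\delta$ unless an item of class $i$ is shown. Then their expected regrets on round $t$ sum to at least $\delta/2$. The same holds for first-item regret with two users and two classes, where only the first item counts as shown.*

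*Proof.* For $\pm1$-valued variables with means $\lambda$ and $\lambda_0$, the Kullback–Leibler divergence is at most the $\chi^2$ divergence $(\lambda-\lambda_0)^2/(1-\lambda_0^2)$. By the chain rule, the divergence between the histories under $u$ and $u^0$ is at most $\frac43\cdot\frac1{24}$. By Pinsker's inequality, the two laws of $(m_t,n_t)$ are within $1/6$ in total variation.

Some class is always missed, so under $u^0$ the probabilities of missing each class sum to at least one. Replacing $u^0$ by the $i$th user in the $i$th term lowers the sum by at most $1/2$. ∎

Below, $\nu(\phi)=(\cos\phi,\sin\phi)$.

**Proof of Theorem 2.** Group the coordinates into planes numbered $0,\dots,\lfloor D/2\rfloor-1$. Write the component of $u$ in plane $j$ as $\rho_j\nu(\phi_j)$. Let
$$J=\min\{K,\lfloor1/\kappa\rfloor\},\qquad\eta=32\kappa^2\le\tfrac12,\qquad N=\lceil D/(24\eta^2)\rceil .$$
For each plane $j\ge1$ there is an epoch of $N$ identical rounds with $J$ items. Item $m\in\{1,\dots,J\}$ has component $\sqrt{1-\eta^2}\,\nu(2\kappa m)$ in plane $0$, component $\eta\,\nu(2\pi m/3)$ in plane $j$, and zeros elsewhere. These are unit vectors with pairwise distances at least $\sqrt3\sin\kappa\ge\kappa$. After the last epoch, repeat its item set forever. Classify the items by $m\bmod3$.

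Fix $j$, and let $W$ be the set of users with
$$\rho_0\le\frac1{2\sqrt D}\le\rho_j\le\frac1{\sqrt D},\qquad\phi_0\in[2\kappa,2\kappa J],\qquad|\phi_j|\le\pi/6 .$$
These conditions define a four-dimensional region of volume at least $cJ\kappa/D^2$. On this region the marginal density of $\mu$ is
$$\frac{D(D-2)}{4\pi^2}\,(1-\rho_0^2-\rho_j^2)^{(D-4)/2}\ge cD^2 .$$
Hence $\mu(W)\ge cJ\kappa$.

For $u\in W$ and $i\in\{0,1,2\}$, obtain $u_i$ by rotating plane $j$ through $2\pi i/3$. Obtain $u^0$ by setting the component in plane $j$ to zero. Throughout epoch $j$, each $u_i$ is close to $u^0$: take $d_s=\eta/\sqrt D$ inside the epoch and $d_s=0$ before it.

Three consecutive items have angles $2\kappa m$ within $4\kappa$ of $\phi_0$, and $1-\cos4\kappa\le\eta/4$. So under $u_i$ some item of class $i$ has reward at least
$$\sqrt{1-\eta^2}\,\rho_0-\tfrac14\eta\rho_0+\tfrac{\sqrt3}2\eta\rho_j .$$
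Every item of another class has reward at most $\sqrt{1-\eta^2}\,\rho_0$. Missing class $i$ thus costs at least $\eta\rho_j/2\ge\eta/(4\sqrt D)$.

The three rotated copies of $W$ are disjoint, and rotations preserve $\mu$. By Lemma 9, epoch $j$ contributes at least
$$N\mu(W)\,\frac{\eta}{8\sqrt D}\ge c\,\frac{J\sqrt D}{\kappa}$$
to $\int R_\infty\,d\mu$. There are at least $D/5$ epochs, which proves the theorem. ∎

**Proof of Theorem 3(a).** Fix $t$. Put $x=x_{t,1}$ and $\gamma(v)=v^\top x-\max_{m\ne1}v^\top x_{t,m}$. By (2), the continuous function $s\mapsto\gamma(v+sx)$ increases at rate at least $\kappa^2/2$. Also $|\gamma(v)|\le2\|v\|$. So for each $v\perp x$ with $\|v\|\le\kappa^2/32$, it has a unique zero $s(v)$, and $|s(v)|\le1/8$.

Let $\epsilon=1/(10\sqrt t)$ and $s\in[\epsilon,2\epsilon]$. Put $u^0=v+s(v)x$ and $u^\pm=u^0\pm sx$. All three vectors have norm at most $\frac12$, and both $u^\pm$ are close to $u^0$ at time $t$ because $t(2\epsilon)^2\le1/24$. Moreover $\pm\gamma(u^\pm)\ge\epsilon\kappa^2/2$.

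Apply Lemma 9 with item $1$ as one class and the other items as the second. The expected first-item regrets of $u^+$ and $u^-$ on round $t$ sum to at least $\epsilon\kappa^2/4$. Integrating over $s$ and $v$ shows that round $t$ contributes at least $c_{D,\kappa}/t$. Sum over $t$. ∎

**Proof of Theorems 3(b) and 4.** All items lie in the first coordinate plane. For $k=13,14,\dots$ put $\epsilon=2^{-k}$. Epoch $k$ runs through the $2^k$ angles $\psi=2\pi j\epsilon$. For each angle it presents the following triple $2^{k-13}$ times:
$$\begin{aligned}&\text{Theorem 3(b):}&&\nu(\psi+\pi/12),\quad\nu(\psi-\pi/12),\quad\nu(\psi+\pi/4);\\&\text{Theorem 4:}&&\tfrac12\nu(\psi+\pi/2),\quad\tfrac12\nu(\psi-\pi/2),\quad8\epsilon\,\nu(\psi).\end{aligned}$$
In both cases the pairwise distances lie in $[\frac12,1]$.

Let $O_k$ rotate the first plane through $32\epsilon$. At most $\frac43\,4^k2^{-13}$ rounds occur up to the end of epoch $k$. Taking $d_s=16\epsilon$ shows that $u$, $O_ku$ and $O_k^{-1}u$ are all close to $u$ throughout epoch $k$.

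Write the component of $u$ in the first plane as $\rho(u)\nu(\phi)$, and let $\psi$ be the grid angle nearest to $\phi$. Measured from $\psi$, the angles of $O_ku$, $O_k^{-1}u$ and $u$ lie in $[28\epsilon,36\epsilon]$, $[-36\epsilon,-28\epsilon]$ and $[-4\epsilon,4\epsilon]$ respectively. Consider a user at such an angle $\omega$.

- In the first triple, item 1 exceeds item 2 by $2\rho\sin(\pi/12)\sin\omega$, and item 3 is at least $\rho/5$ below both.
- In the second triple, the rewards are $\frac\rho2\sin\omega$, $-\frac\rho2\sin\omega$ and $8\epsilon\rho\cos\omega$.

So in both triples, item 1 leads by at least $\rho\epsilon$ under $O_ku$, and item 2 leads by at least $\rho\epsilon$ under $O_k^{-1}u$. In the second triple, item 3 leads by at least $\rho\epsilon$ under $u$.

Let $H_k(u)$ be the expected regret in epoch $k$, using first-item regret for Theorem 3(b). Applying Lemma 9 to the $2^{k-13}$ rounds with angle $\psi$ gives
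$$H_k(O_ku)+H_k(O_k^{-1}u)+H_k(u)\ge2^{-14}\rho(u)\qquad\text{for all }u\in\mathbb B.\tag{8}$$

Suppose $\sum_kH_k<\infty$ on a set of positive measure. Then $H_k\to0$ on that set, and $\rho>0$ almost everywhere. So for some $k_1$ the set
$$V=\{u:\ H_k(u)<2^{-14}\rho(u)/3\ \text{ for all }k\ge k_1\}$$
has positive measure. Since $O_k\to I$ and rotations act continuously on $L^1(\mu)$, we have $\mu(V\cap O_kV\cap O_k^{-1}V)\to\mu(V)>0$. The rotations preserve $\rho$, so for large $k$ any point of this intersection contradicts (8). ∎

### A.4 Proof of Theorem 5

We show that Lemma 8 holds with no approximation terms and with $\epsilon_k,\theta_k$ multiplied by $C_\alpha\sqrt D$.

**Usable layers.** Generate the sign and feedback of each round from independent random variables attached to that round. By induction on $k$, all outcomes at level $k$ are functions of the marks and variables of levels at most $k$. The pairs $(a_t,b_t)$ of level $k$, and hence its spoiling times, depend only on levels below $k$. So the count of usable layers in Lemma 8 remains valid.

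**Least squares.** Fix $t$ and $k$. The rounds $s<t$ of level $k$ form a deterministic set of some size $n\le N_k$. Let $\mathbb E_s$ denote expectation given the marks and all rounds before $s$. Put $\Sigma=\sum_s\mathbb E_s[\zeta_s\zeta_s^\top]$ and $d=\hat w_{t,k}-u$. We claim that, with probability at least $1-e^{-\ell}$,
$$d^\top\Sigma d\le C_\alpha\big(D\ln(3N_k)+\ell\big).\tag{9}$$

We may assume $n\ge1$. For a fixed $w\in\mathbb B$ let
$$\delta_s=\Psi(w^\top\zeta_s)-\Psi(u^\top\zeta_s),\qquad X_s=\delta_s^2-2\delta_s\big(y_s-\Psi(u^\top\zeta_s)\big),$$
so that $X_s$ is the excess squared loss of $w$ over $u$. Hoeffding's lemma and $\delta_s^2\le4$ give
$$\mathbb E_se^{-X_s/4}\le\mathbb E_se^{-\delta_s^2/8}\le1-\mathbb E_s\delta_s^2/16\le e^{-\mathbb E_s\delta_s^2/16}.$$
Hence $\exp\big(\sum_s(\mathbb E_s\delta_s^2/16-X_s/4)\big)$ has mean at most one.

Take a $1/n$-net of $\mathbb B$ with at most $(3n)^D$ points. By Markov's inequality and a union bound, with probability at least $1-e^{-\ell}$ every net point satisfies
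$$\sum_s\mathbb E_s\delta_s^2\le4\sum_sX_s+16\big(D\ln(3n)+\ell\big).$$
Each summand is $C/\alpha$-Lipschitz in $w$, so the inequality extends to all of $\mathbb B$ at an additive cost $C/\alpha$. At $w=\hat w_{t,k}$ we have $\sum_sX_s\le0$, and the left side is at least $\alpha^2d^\top\Sigma d$. This proves (9).

**Accuracy.** Let $\Sigma_s=\mathbb E_s[\zeta_s\zeta_s^\top]$. In a probe, $z_s(i_s,j_s)=z_s(c_s,j_s)-z_s(c_s,i_s)$, so
$$\big(d^\top z_s(i_s,j_s)\big)^2\le4\,d^\top\Sigma_sd .$$
In a duel, $(d^\top z_s(a_s,b_s))^2=d^\top\Sigma_sd$. If a layer with matrix $A$ covers $z$, then $(d^\top z)^2\le d^\top Ad$. Averaging over $m$ usable layers of level $k$ that cover $z$, or over $m$ such referee layers, gives
$$(d^\top z)^2\le4\cdot2^{-k}+\frac4m\,d^\top\Sigma d .$$

For a round of level $k$, apply this and (9) with $\ell=\ell_k$, once to the usable layers of level $k-1$ and once to the referee layers of level $k$. Since $\ln(3N_k)\le C\ell_k$, we obtain the announced version of Lemma 8, with no larger failure probabilities.

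The argument of App. A.2 now applies with the enlarged $\epsilon_k$ and $\theta_k$. The bounds (5) and (6) grow by a factor $C_\alpha D$. The bound (7) becomes
$$C_\alpha D^5K^3\kappa^{-3}k^{10}2^{-k/2}\le C_\alpha k^{10}2^{-k/12},$$
which is still summable. Therefore $\int R_\infty\,d\mu\le C_\alpha D^2\Gamma k_0^3$, as claimed. ∎
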